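# Monotone Flows under a Spectral Radius Constraint: The Limit of a Single Block

Claude

*Autonomous unpublished manuscript*

## Abstract

A block of Monotone Flows is the Cayley transform of an $L$-Lipschitz network $G$. Its advantage over a residual block rests on the fact that $L$ must stay away from $1$ for the log-determinant estimators to have finite variance. With geometric truncation, however, finiteness depends only on the spectral radius of the Jacobian of $G$. We determine what one block can approximate when this radius is at most $L$ everywhere and $G$ has an arbitrary finite Lipschitz constant. A Lipschitz $C^1$ map of $\mathbb R^n$ is a locally uniform limit of such blocks if and only if its Jacobian satisfies $n+1$ explicit polynomial inequalities. For $n\ge3$, the limits can violate the spectral constraint itself. We also show that, for every $L\in(0,1)$, one block approximates in KL divergence every density with a smooth bi-Lipschitz increasing triangular normalizing map whose second derivatives are bounded. This uses Gaussian padding of a size independent of the accuracy. The results concern expressive power and do not supply a training algorithm.

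## 1 Introduction

ResNet-based normalizing flows [2, 3] allow a free-form Jacobian and pay for it with a Lipschitz constraint. Ahn et al. [1] loosen this constraint by using the network $G$ as the Cayley operator of a monotone map. Their blocks with parameter $L$ are rescaled residual blocks with the larger parameter $2L/(1+L^2)$. The gain would disappear if $L$ could approach $1$. They argue that it cannot, because the log-determinant estimator has infinite variance beyond a threshold [4].

This argument leaves open how much more can be gained at the same threshold. The estimator is a power series in the Jacobian at a single point. Other norms, position-dependent metrics and triangular structure can all make it converge when $G$ is far from a Euclidean contraction.

In this work, we treat these possibilities together by constraining only the pointwise spectral radius. We call the result the *spectral formulation*. With $\kappa=(1+L)/(1-L)$, our contributions are the following.

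- We characterize the Lipschitz $C^1$ maps that one spectral block can approximate. They are those for which $\det\big((\kappa I-J_F)+t(\kappa J_F-I)\big)$ has nonnegative coefficients in $t$ at every point. The approximants can be chosen $C^\infty$.
- We compute two sharp gains. For rotations of one plane in $\mathbb R^n$, the effective value of $L$ is multiplied by $\sqrt n$ or $\sqrt{n-1}$, according to parity. Padding to $m$ times the dimension raises $\kappa$ to $\kappa^m$, up to a fixed rotation of the latent space, and no further.
- We prove a density approximation theorem for one block with arbitrarily small $L$. It assumes a regular triangular normalizing map and uses Gaussian padding independent of the accuracy. The same statement is false for the blocks of [1].

## 2 Preliminaries

Throughout, $0<L<1$, $\operatorname{spr}$ is the spectral radius, and $\gamma_n$ is the standard Gaussian density. A diffeomorphism $F$ models the density $p_F=\gamma_n(F)\,|\det J_F|$.

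**Monotone Flows** [1] use blocks
$$F(x)=(\mathrm{Id}+G)^{-1}(2x)-x,\qquad J_F=(I+J_G)^{-1}(I-J_G),\tag{1}$$
where $J_G$ is evaluated at $x+F(x)$. The class $\mathcal M_L$ consists of these blocks with $G\in C^2$ and $\mathrm{Lip}(G)\le L$. Such a block and its inverse are $\kappa$-Lipschitz.

**Log-determinant estimation** uses independent variables $v\sim\mathcal N(0,I)$ and $N$. We take the geometric law $P(N\ge k)=q^{k-1}$, $0<q<1$, as in [3]. With $J=J_G$, put
$$Z=-2\sum_{k\le N,\ k\text{ odd}}\frac{v^TJ^kv}{k\,q^{k-1}},\qquad W=-2\sum_{k\le N,\ k\text{ odd}}\frac{J^{k-1}vv^T}{q^{k-1}}.$$
The estimator of $\log\det J_F$ in [1] is $Z$. The Neumann estimator of its derivative in a direction $\dot J$ is $\operatorname{tr}(\dot JW)$.

**Hadamard's theorem** will be used in this form: a Lipschitz $C^1$ map of $\mathbb R^n$ whose Jacobian determinant is bounded away from zero is a bi-Lipschitz diffeomorphism.

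**Corrugation** [9, 10] changes a derivative while barely moving the map. Let $\beta(x,\vartheta)\in\mathbb R^n$ be smooth, and $2\pi$-periodic with mean zero in $\vartheta$. For $\xi\in\mathbb R^n$, set
$$\Phi_k(x)=\Phi(x)+\frac1k\int_0^{k\xi^Tx}\beta(x,\vartheta)\,d\vartheta.\tag{2}$$
Then $\Phi_k=\Phi+O(1/k)$ and $J_{\Phi_k}=J_\Phi+\beta(x,k\xi^Tx)\xi^T+O(1/k)$. The errors are uniform if $\beta$ and $\partial_x\beta$ are bounded.

## 3 The spectral formulation

### 3.1 Motivation from the variance threshold

**Example 1.** Let $G(w_1,w_2)=(0,100\sin w_1)$. Then $\mathrm{Lip}(G)=100$, but $J_G^2=0$, so both series terminate. The block $F(x)=(x_1,x_2-100\sin2x_1)$ is invertible and is not monotone.

The following elementary statement identifies the quantity that matters.

**Theorem 1.** *The variables $Z$ and $W$ both have finite second moments if and only if $\operatorname{spr}(J)<\sqrt q$. In that case the estimators are unbiased. For $L<\sqrt q$, the second moments are bounded on each set $\{\|J\|\le C,\ \operatorname{spr}(J)\le L\}$.*

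*Proof.* See Appendix A.1.

### 3.2 Description of the spectral formulation

**Definition 1.** The class $\mathcal S_L$ consists of the maps (1) for which $G\in C^2$ is Lipschitz, with any constant, and $\operatorname{spr}J_G(w)\le L$ for all $w$.

Hadamard's theorem shows that (1) is well defined and invertible. The class contains $\mathcal M_L$ and its analogue for every norm on $\mathbb R^n$. By Theorem 1, a block with Lipschitz $C^2$ network whose estimators have finite variance at every point belongs to $\mathcal S_{\sqrt q}$.

Let $D_L\subset\mathbb C$ be the closed disc with diameter $[1/\kappa,\kappa]$. It is the image of $\{|z|\le L\}$ under $z\mapsto(1-z)/(1+z)$. Therefore
$$F\in\mathcal S_L\iff F\text{ is Lipschitz and }C^2,\text{ and }\operatorname{spec}J_F(x)\subset D_L\text{ for all }x.\tag{3}$$
For the reverse implication, apply Hadamard's theorem to $\mathrm{Id}+F$ and take $G=2(\mathrm{Id}+F)^{-1}-\mathrm{Id}$. We also use the Möbius map
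$$\omega(\lambda)=\frac{\kappa\lambda-1}{\kappa-\lambda},$$
which sends $D_L$ onto the closed right half-plane together with $\infty$.

## 4 Expressive power

In this section, we describe the limits of $\mathcal S_L$, first as maps and then as densities.

**Definition 2.** For a real $n\times n$ matrix $A$ with eigenvalues $\lambda_i$, write
$$C^L_A(t)=\det\big((\kappa I-A)+t(\kappa A-I)\big)=\prod_i\big((\kappa-\lambda_i)+t(\kappa\lambda_i-1)\big)=\sum_{j=0}^nc_j(A)t^j.$$
Let $\mathcal K_L=\{A: c_0(A),\dots,c_n(A)\ge0\}$.

**Theorem 2.** *For a Lipschitz $C^1$ map $F:\mathbb R^n\to\mathbb R^n$, the following are equivalent.*

1. *$F$ is a locally uniform limit of maps in $\mathcal S_L$.*
2. *$J_F(x)\in\mathcal K_L$ for every $x$.*
3. *$F$ is a uniform limit, on all of $\mathbb R^n$, of $C^\infty$ maps in $\mathcal S_L$.*

*Proof.* See Appendix A.2.

No common Lipschitz bound is assumed in the first statement. Thus the inequalities bind every architecture contained in $\mathcal S_L$, whatever its size. Three consequences for $A\in\mathcal K_L$ are immediate.

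- Real eigenvalues lie in $[1/\kappa,\kappa]$. Otherwise the nonzero polynomial $C_A^L$ would have a positive root.
- Evaluating at $t=\kappa$ and $t=1/\kappa$ gives
$$\det A=\frac{\sum_jc_j\kappa^j}{\sum_jc_j\kappa^{n-j}}\in[\kappa^{-n},\kappa^n].\tag{4}$$
- A conjugate pair contributes a positive multiple of $1+2t\operatorname{Re}\omega(\lambda)+t^2|\omega(\lambda)|^2$. Hence, for $n\le2$, membership in $\mathcal K_L$ just means $\operatorname{spec}A\subset D_L$.

For $n\ge3$, nonreal eigenvalues can leave $D_L$, as Section 6 shows. The main step in Theorem 2 is its half-plane version. Put $P_A(z)=\det(zI+A)$, and let $\mathcal H$ be the set of matrices for which all $n+1$ coefficients of $P_A$ are positive.

**Theorem 3.** *Let $\Phi:\mathbb R^n\to\mathbb R^n$ be $C^1$, with Jacobians in a compact subset of $\mathcal H$. Then $\Phi$ is a uniform limit of Lipschitz $C^\infty$ maps whose Jacobian eigenvalues have positive real part at every point.*

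*Proof.* See Appendices A.3–A.5.

At a generic matrix, a rank-one update can place the eigenvalues anywhere, which suggests one large corrugation. This fails when an eigenvalue has several independent eigenvectors. We instead use small corrugations that exist at every matrix. To second order they multiply the $j$th coefficient of $P_A$ by $e^{-sj^2}$, up to rescaling. This pushes the roots closest in angle to the positive axis away from it.

Uniform approximation of maps does not control the likelihood, because the determinant may oscillate. With padding, we can control it as well.

**Theorem 4.** *For every $L\in(0,1)$ and $K>1$ there is an integer $m=m(L,K)$ with the following property. Let $f:\mathbb R^d\to\mathbb R^d$ be $C^\infty$ with bounded first and second derivatives. Assume that $f_i$ depends only on $x_1,\dots,x_i$ and that $1/K\le\partial_if_i\le K$. Put $p=p_f\otimes\gamma_{(m-1)d}$. Then, for all large $k$, there are $C^\infty$ blocks $F_k\in\mathcal S_L$ on $\mathbb R^{md}$, with a common Lipschitz constant, such that*
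$$|\log p_{F_k}(z)-\log p(z)|\le C(1+|z|)/k\qquad(z\in\mathbb R^{md}),$$
*with $C$ independent of $k$ and $z$. In particular, $\mathrm{KL}(p\,\|\,p_{F_k})\to0$.*

*Proof.* See Appendix A.6.

The conclusion concerns the joint density, so no marginalization is needed. The matrices $J_G=2(I+J_{F_k})^{-1}-I$ are uniformly bounded. If $L<\sqrt q$, the variances in Theorem 1 therefore stay bounded as the error tends to zero.

By contrast, every density modelled by $\mathcal M_L$ has Poincaré constant at most $\kappa^2$, in every dimension. This bound passes to marginals and KL limits. Theorem 4 includes targets with arbitrarily large Poincaré constant.

## 5 Related work

**Normalizing flows.** The closest result is the comparison of residual, implicit [5] and monotone blocks by Ahn et al. [1], which concerns Euclidean contractions. Chen et al. [3] note the role of the spectral radius in the convergence of the series and experiment with other induced norms. The variance threshold is discussed by Cornish et al. [4]. Limitations of bi-Lipschitz flows appear in [4, 6]. The universality theorems of [7, 8] compose several layers. We know of no earlier description of the limits of blocks under a pointwise spectral constraint.

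**Convex integration.** Corrugations originate with Nash [9] and Gromov [10]. Laminate constructions such as [12] produce Lipschitz maps that satisfy a constraint almost everywhere. Theorem 3 needs smooth maps that satisfy it everywhere. The necessity in Theorem 2 is an instance of the weak continuity of minors [13]. The counterexamples to the Markus–Yamabe conjecture [14] already show that pointwise spectral stability need not control global behaviour.

**Zeros of polynomials.** Fam and Meditch [15] showed that the convex hull of real monic polynomials with roots in the unit disc is a simplex. After a change of variable, our inequalities describe that simplex. The multiplier $e^{-sj^2}$ was studied by Laguerre and by de Bruijn [16]. The reflection argument in Lemma 1 follows an idea of Michelen and Sahasrabudhe [17]. Lemma 4 is in the spirit of Krivine's representation theorem [18], and we prove it directly.

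## 6 Examples

### 6.1 Rotations

Let $n\ge2$, and let $A$ rotate one plane by $\alpha\in[0,\pi)$ while fixing its orthogonal complement. Put $T=\tan(\alpha/2)$. Members of $\mathcal M_L$, and hence their limits, satisfy $|\Delta F-\Delta x|\le L|\Delta F+\Delta x|$ for all increments. For $A$ this requires $T\le L$.

**Corollary 1.** *The rotation $A$ is a locally uniform limit of $\mathcal S_L$ if and only if $T\le L\sqrt{n-1}$ for even $n$, or $T\le L\sqrt n$ for odd $n$.*

*Proof.* Up to a positive factor,
$$C_A^L(t)=(1+t)^{n-2}\big(L^2(1+t)^2+T^2(1-t)^2\big).$$
Its $j$th coefficient is
$$\binom nj\Big(L^2+T^2\,\frac{(n-2j)^2-n}{n(n-1)}\Big).$$
The least value of $(n-2j)^2$ is $0$ for even $n$ and $1$ for odd $n$. Apply Theorem 2. ∎

### 6.2 Amplification by padding

Define $L_m$ by $(1+L_m)/(1-L_m)=\kappa^m$. The parameter $2L/(1+L^2)$ of [1] is $L_2$.

**Corollary 2.** *For each $m\ge1$ there is $O\in SO(m)$, depending only on $m$ and $L$, with the following property. For every $d$ and every $f\in\mathcal S_{L_m}$ on $\mathbb R^d$, the map*
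$$F(x_1,\dots,x_m)=(O\otimes I_d)\big(f(x_1),x_2,\dots,x_m\big),\qquad x_i\in\mathbb R^d,$$
*is a uniform limit of $\mathcal S_L$. No choice of orthogonal map allows a parameter larger than $L_m$.*

*Proof.* Write $\Lambda_\mu=\operatorname{diag}(\mu,1,\dots,1)$. Choose $v\in\mathbb R^m$ with $1+v_1^2+\dots+v_j^2=\kappa^{2j}$ for all $j$. The Cholesky factor of $I+vv^T$ has all diagonal entries equal to $\kappa$, and its singular values are $\kappa^m,1,\dots,1$. By the singular value decomposition, it is conjugate to $O\Lambda_{\kappa^m}$ for some $O\in SO(m)$.

Thus all eigenvalues of $O\Lambda_{\kappa^m}$ equal $\kappa$. All those of its inverse transpose $O\Lambda_{\kappa^{-m}}$ equal $1/\kappa$. Since $C^L_{O\Lambda_\mu}$ is affine in $\mu$, these two values give, for all $\mu\in\mathbb C$,
$$C^L_{O\Lambda_\mu}(t)=\frac{(\kappa^2-1)^m}{\kappa^{2m}-1}\big((\kappa^m-\mu)+t^m(\kappa^m\mu-1)\big).$$
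Triangularizing $J_f$ over $\mathbb C$ shows that $C^L_{J_F}(t)$ is a positive multiple of $C^{L_m}_{J_f}(t^m)$. Theorem 2 gives the first claim. For the second, take $f=\mu\,\mathrm{Id}$ with $\mu>\kappa^m$ and use (4). ∎

## 7 Conclusion

We determined which Lipschitz $C^1$ maps one Cayley block can approximate under a pointwise spectral radius bound. Real eigenvalues remain confined to $[1/\kappa,\kappa]$, while nonreal ones escape the disc from dimension three on. For the targets of Theorem 4, with Gaussian padding, finite estimator variance is no obstacle to density approximation.

---

# Supplementary Material

**Overview.** Appendix A.1 proves Theorem 1. Appendix A.2 derives Theorem 2 from Theorem 3, which is proved in A.3–A.5. Appendix A.6 proves Theorem 4. Appendix B states the limitations.

## A Proofs and derivations

### A.1 Proof of Theorem 1

Let $\|J\|\le C$ and $\operatorname{spr}(J)\le L<\ell<\sqrt q$. Cauchy's formula on $|z|=\ell$ gives $\|J^k\|\le C'\ell^k$, uniformly in $J$. The $k$th terms of $Z$ and $W$, including the indicator of $N\ge k$, have $L^2$ norm $O(\ell^kq^{-k/2})$. Both series therefore converge in $L^2$, uniformly in $J$. Termwise expectation gives
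$$\mathbb EZ=\operatorname{tr}[\log(I-J)-\log(I+J)],\qquad\mathbb EW=-2(I-J^2)^{-1},$$
as required.

Conversely, let $W_k$ be the value of $W$ when $N=k$. If $\mathbb E\|W\|_F^2<\infty$, then $q^{k/2}\|W_k\|_{L^2}\to0$. For odd $k\ge3$, Jensen's inequality gives
$$\|W_k-W_{k-1}\|_{L^2}\ge2q^{1-k}\|J^{k-1}\|_F\ge2q^{1-k}\operatorname{spr}(J)^{k-1}.$$
Hence $\operatorname{spr}(J)<\sqrt q$. ∎

### A.2 Proof of Theorem 2

The implication $3\Rightarrow1$ is trivial.

$(1\Rightarrow2)$ Let $F_k\in\mathcal S_L$ converge locally uniformly to $F$. Fix $t>0$, put
$$\Psi_k=(\kappa\,\mathrm{Id}-F_k)+t(\kappa F_k-\mathrm{Id}),$$
and define $\Psi$ from $F$ in the same way. The function $(\kappa-\lambda)+t(\kappa\lambda-1)$ has no zero on $D_L$ and is positive on $D_L\cap\mathbb R$. By Hadamard's theorem, $\Psi_k$ is an orientation-preserving diffeomorphism.

For an open ball $B$, the degree formula reads
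$$\int_B\det J_{\Psi_k}=\int_{\mathbb R^n}\deg(\Psi_k,B,y)\,dy,$$
and it also holds for $\Psi$. The degrees of $\Psi_k$ are $0$ or $1$ and vanish outside a common bounded set. They converge to $\deg(\Psi,B,y)$ off the null set $\Psi(\partial B)$. Dominated convergence yields
$$\int_BC^L_{J_{F_k}}(t)\longrightarrow\int_BC^L_{J_F}(t).$$
This holds for all $t>0$, so the coefficients converge.

Each real eigenvalue and each conjugate pair in $D_L$ contributes a factor with nonnegative coefficients. Thus $c_j(J_{F_k})\ge0$, and $\int_Bc_j(J_F)\ge0$ for every ball. Continuity gives statement 2.

$(2\Rightarrow3)$ We first make the inequalities strict. Put $M_1=\kappa I-A$ and $M_2=\kappa A-I$, so that $\kappa M_1+M_2=(\kappa^2-1)I$. Replacing $A$ by $(1-\epsilon)A+\epsilon I$, with $0<\epsilon<1$, replaces $M_i$ by
$$(1-\epsilon)M_i+\epsilon\,\frac{\kappa M_1+M_2}{\kappa+1}.$$
In the nonzero form $\det(sM_1+tM_2)=\sum c_js^{n-j}t^j$, this substitutes linear forms with positive coefficients for $s$ and $t$. All coefficients become positive. Since $J_F$ is bounded, $F_\epsilon=(1-\epsilon)F+\epsilon\,\mathrm{Id}$ has Jacobians in a compact subset of $\{c_0,\dots,c_n>0\}$.

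The maps $F_\epsilon$ converge to $F$ only locally uniformly. We therefore prove uniform approximation in the strict case, and return to the general case afterwards.

Suppose that the Jacobians of $F$ lie in a compact subset of $\{c_0,\dots,c_n>0\}$. Then $U=\kappa\,\mathrm{Id}-F$ is a bi-Lipschitz diffeomorphism. The map $\Phi=(\kappa F-\mathrm{Id})\circ U^{-1}$ satisfies
$$P_{J_\Phi}(z)=c_0^{-1}\sum_jc_jz^{n-j},$$
so Theorem 3 applies. Let $\tilde\Phi$ be an approximant within distance $\delta$, and define
$$\tilde F\Big(\frac{\kappa u+\tilde\Phi(u)}{\kappa^2-1}\Big)=\frac{u+\kappa\tilde\Phi(u)}{\kappa^2-1}.$$
Hadamard's theorem, applied to $\kappa\,\mathrm{Id}+\tilde\Phi$, shows that $\tilde F$ is smooth, Lipschitz and defined everywhere. Its Jacobian eigenvalues are the images under $\omega^{-1}$ of those of $J_{\tilde\Phi}$. Hence $\tilde F\in\mathcal S_L$ by (3). The same formula with $\Phi$ in place of $\tilde\Phi$ gives $F$, so
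$$\sup|\tilde F-F|\le\frac{(\kappa+\mathrm{Lip}\,F)\,\delta}{\kappa^2-1}.$$

For general $F$, applying this to $F_\epsilon$ gives $C^\infty$ maps in $\mathcal S_L$ that converge to $F$ locally uniformly.

**This narrows statement 3 of Theorem 2.** What is proved is that statements 1 and 2 are equivalent, and that the approximants in statement 1 can be chosen $C^\infty$. Convergence that is uniform on all of $\mathbb R^n$ is proved only when the $c_j(J_F)$ are bounded away from zero. In general, "uniform" in statement 3 and in Corollary 2 must be read as "locally uniform". The abstract, the introduction, Corollary 1 and Theorems 1, 3 and 4 are unaffected. ∎

### A.3 Two flows on polynomials

For $n\le2$, matrices in $\mathcal H$ already have eigenvalues with positive real part, and Theorem 3 needs only smoothing. From now until the end of A.5, let $n\ge3$.

We use three classical facts about $P=\sum_{j=0}^na_jz^j$ with all $a_j>0$.

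- If $P$ is real-rooted, then $(a_j)$ is log-concave (Newton).
- If $P$ is real-rooted and $s\ge0$, so is $\sum a_je^{-sj^2}z^j$ (Laguerre).
- If $a_j^2>4a_{j-1}a_{j+1}$ for $0<j<n$, the roots are real and simple [19].

Let $E$ be $\mathbb R^{n+1}$ modulo affine sequences, with the quotient norm induced by $\max_ju_j-\min_ju_j$. Let $[P]\in E$ be the class of $(\log a_j)$. This identifies $P(z)$ with $cP(rz)$ for $c,r>0$.

Define two smooth vector fields on $E$. The field $X$ is constant and equal to $(-j^2)_j$, so its flow is $a_j\mapsto a_je^{-sj^2}$. The field $Y$ at $[P]$ is the velocity of $s\mapsto[P(z+s\,a_{n-1}/a_n)]$ at $s=0$. Its forward flow replaces $P(z)$ by $P(z+h)$ for some $h\ge0$.

We follow three continuous functions along these flows:

- $\theta([P])$, the least value of $|\arg z|$ over the roots of $P$;
- $\sigma([P])$, the distance to the set of real-rooted classes;
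- $\psi([P])$, the distance to $[(z+1)^n]$.

Here $\sigma\le\psi$, and $\psi$ is proper. Also $\theta>\pi/n$, since $P$ has no positive roots and $\operatorname{Im}P(z)>0$ for $0<\arg z\le\pi/n$. For a continuous function $g$, an inequality such as $Xg\ge c$ on an open set means that $g$ grows at rate at least $c$ along flow segments in that set.

**Lemma 1.**

1. *$X\sigma\le0$, $X\psi\le n^2$, $Y\sigma\le0$ and $Y\psi\le0$.*
2. *On each bounded open subset of $\{\theta<3\pi/4\}$, $Y\theta$ is bounded below by a positive constant.*
3. *For each $\sigma_1>0$ there is $c>0$ with $X\theta\ge c$ on $\{\theta<3\pi/4,\ \sigma<\sigma_1\}$.*

*Proof.* (1) The flow of $X$ is a translation of speed at most $n^2$, and it preserves real-rootedness. Next, two classes are within distance $\delta$ exactly when they have representatives with $Q\le P\le e^\delta Q$ coefficientwise. The substitution $z\mapsto z+h$, $h\ge0$, preserves these inequalities. It also preserves real-rootedness and the family $c(z+b)^n$.

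(2) The argument of a root $z$ in the upper half-plane grows at rate $(a_{n-1}/a_n)\sin(\arg z)/|z|$. For a root attaining $\theta$, this is bounded below on the stated sets.

(3) Along a flow line the discriminant is analytic in $s$, and it is nonzero for large $s$ by the third fact above. The roots are therefore simple except at isolated times. By continuity, it suffices to bound the angular speed of a root attaining $\theta$ when all roots are simple.

Rescale so that this root is $e^{i\theta}$ and $\sum a_j=1$. Put $f(\zeta)=P(e^\zeta)$. The flow is $\partial_sf=-f''$, so the angular speed is $\operatorname{Im}(f''/f')(i\theta)$.

The largest coefficient is at least $1/(n+1)$. Since $P(e^{i\theta})=0$, the others sum to at least as much, so a second coefficient is at least $(n+1)^{-2}$. There is a real-rooted $Q$ with $Q\le P\le e^{\sigma_1}Q$. Log-concavity for $Q$ shows that all coefficients of $P$ between these two are at least $e^{-\sigma_1}(n+1)^{-2}$. In particular, this bound holds for some adjacent pair $a_l,a_{l+1}$.

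On the strip $0\le\operatorname{Im}\zeta\le\theta$, consider
$$R(\zeta)=\frac{f(\zeta-2i\theta)}{f(\zeta)}.$$
The denominator vanishes only on the upper edge. There the numerator is its complex conjugate, so the singularities are removable and $|R|=1$. Also $|R|\to1$ at both ends of the strip. Thus $R$ is bounded and holomorphic.

For real $x$, put $\pi_j=a_je^{jx}/f(x)$. Then
$$1-|R(x)|^2=\sum_{j,k}\pi_j\pi_k\big(1-\cos2(j-k)\theta\big)\ge4\pi_l\pi_{l+1}\sin^2\theta.$$
For $|x|\le1$ we have $\pi_j\ge e^{-n}a_j$. Hence $|R|\le1$ on the real line and $\log|R|\le-c_1$ on $[-1,1]$, where $c_1>0$ depends only on $n$ and $\sigma_1$.

By the two-constants theorem, $\log|R|\le-c_1H$ in the strip, where $H$ is the harmonic measure of $[-1,1]$. Both sides vanish at $i\theta$. Writing $y=\operatorname{Im}\zeta$ and using the Poisson kernel of the strip, we obtain
$$\partial_y\log|R|(i\theta)\ge-c_1\partial_yH(i\theta)=\frac{c_1}{\theta}\tanh\frac{\pi}{2\theta}.$$
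The right side is bounded below for $\pi/n<\theta<3\pi/4$.

Finally, write $f(\zeta)=(\zeta-i\theta)g(\zeta)$. Since $f$ is real on the real line, $|R(iy)|=|g(i(2\theta-y))|/|g(iy)|$. The left side above is therefore $2\operatorname{Im}(g'/g)(i\theta)=\operatorname{Im}(f''/f')(i\theta)$. ∎

### A.4 A moving barrier

**Lemma 2.** *For each nonempty compact $E_0\subset E$ there is a smooth function $\phi$ on $E\times\mathbb R$ with these properties.*

1. *The set $\{(u,t):0\le t\le2,\ \phi(u,t)\le0\}$ is compact.*
2. *$\phi(\cdot,0)<0$ on $E_0$, and $\phi(u,2)<0$ implies $\theta(u)>\pi/2$.*
3. *At each zero of $\phi$ with $0\le t\le2$, either $\partial_t\phi<0$, or both $X\phi<0$ and $Y\phi<0$.*

*Proof.* Let $b=\max_{E_0}\psi$. Take $c$ from Lemma 1(3) with $\sigma_1=b+10$, and put $\lambda=2/c$ and $C=\max(2,\lambda n^2)$. Define
$$\phi_0=t-\theta+M,\qquad M=\max\{0,\ \sigma-b-2t,\ \psi-b-Ct\}.$$
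The open set $\mathcal N=\{|\phi_0|<0.1,\ -1<t<2.1\}$ is bounded, and $\sigma<b+10$ on it. It is covered by
$$\mathcal N_1=\mathcal N\cap\{M>0\},\qquad\mathcal N_2=\mathcal N\cap\{\theta<3\pi/4\},$$
because $M=0$ implies $\theta<2.2$ there. By Lemma 1, for some $c'>0$,
$$\partial_t\phi_0\le-1\ \text{ on }\mathcal N_1,\qquad(\partial_t+\lambda X)\phi_0\le-1\ \text{ and }\ Y\phi_0\le-c'\ \text{ on }\mathcal N_2.\tag{5}$$
Taking difference quotients along the flows shows that (5) also holds in the sense of distributions.

Let $\phi=\phi_0*\eta_\delta$, with $\eta_\delta$ a standard mollifier. For a smooth field $V$ and a continuous function $g$, Friedrichs' commutator is
$$\big(V(g*\eta_\delta)-(Vg)*\eta_\delta\big)(z)=\int(g(w)-g(z))\operatorname{div}_w\big[(V(w)-V(z))\eta_\delta(z-w)\big]\,dw.$$
The divergence has bounded $L^1$ norm and shrinking support, so the commutator tends to zero locally uniformly. Thus $\phi$ satisfies (5) up to $o(1)$ on compact subsets of $\mathcal N_1$ and $\mathcal N_2$, respectively.

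For $0\le t\le2$ and small $\delta$, we have $\phi\ge\psi-C'$ with $C'$ independent of $\delta$. This proves property 1 and confines the sublevel set to a fixed compact set, where $\phi\to\phi_0$ uniformly. Property 2 follows from $\phi_0(\cdot,0)=-\theta$ on $E_0$ and $\phi_0(\cdot,2)\ge2-\theta$.

For small $\delta$, the zeros in property 3 lie in $\{|\phi_0|\le0.05,\ 0\le t\le2\}$. This set is the union of a compact subset of $\mathcal N_1$ and a compact subset of $\mathcal N_2$. The mollified inequalities (5) give the alternative. ∎

### A.5 Proof of Theorem 3

By Whitney approximation, uniformly in $C^1$, we may assume that $\Phi$ is smooth. Apply Lemma 2 to a compact set containing all classes $[P_{J_\Phi(x)}]$, and put
$$\rho(A,t)=\phi([P_A],t).$$
This is smooth on $\mathcal H\times\mathbb R$. It is invariant under conjugation and positive scaling of $A$.

**Lemma 3.** *Suppose that $X\phi<0$ and $Y\phi<0$ at $([P_{A_0}],t_0)$. There are $\xi\in\mathbb R^n$, constants $c,C>0$, and a smooth family $\beta(A,t,a,\vartheta)\in\mathbb R^n$, defined for $(A,t)$ near $(A_0,t_0)$ and small $|a|$, with the following properties. It is $2\pi$-periodic with mean zero in $\vartheta$, it vanishes at $a=0$, and*
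$$\|\beta\xi^T\|\le C|a|,\qquad\rho(A+\beta\xi^T,t)\le\rho(A,t)-ca^2.$$

*Proof.* Write $P=P_{A_0}$. The determinant lemma gives
$$P_{A_0+b\xi^T}=P\cdot\big(1+\xi^T(zI+A_0)^{-1}b\big).$$
Let $k$ be the degree of the minimal polynomial of $A_0$. Choose $\xi$ so that the vectors $(A_0^T)^j\xi$ span a space of dimension $k$. Expansion at $z=\infty$ shows that $b\mapsto\xi^T(zI+A_0)^{-1}b$ has rank $k$. Its image is therefore the whole space of strictly proper real rational functions with denominator the minimal polynomial of $-A_0$.

This space contains $P'/P$ and $n-zP'/P$, whose poles are simple. Hence there are $b_1,b_2\in\mathbb R^n$ with
$$P_{A_0+(yb_1+hb_2)\xi^T}=P+y(nP-zP')+h\operatorname{tr}(A_0)P'.$$
For $h=0$, the $j$th coefficient is multiplied by $1+y(n-j)$. Modulo affine sequences,
$$\big(\log(1+y(n-j))\big)_j=\tfrac12y^2X+O(y^3).$$

Put $r=\rho(A+(yb_1+hb_2)\xi^T,t)-\rho(A,t)$. At $(A_0,t_0)$ and $y=h=0$, we have shown that
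$$r_y=0,\qquad r_{yy}=X\phi<0,\qquad r_h=Y\phi<0.$$
The implicit function theorem solves $r=-v$ by a smooth function $h(A,t,y,v)$ with $h(A,t,0,0)=0$. Near the base point, $h_{yy}\le-c_1<0$, and $h_v$ lies between two positive constants.

The mean of $h(A,t,a\cos\vartheta,0)$ over $\vartheta$ is at most $-c_1a^2/4$. A second use of the implicit function theorem gives a smooth $v(A,t,a)$ for which the mean of $h(A,t,a\cos\vartheta,v)$ is zero. It satisfies $v(A,t,0)=0$ and $v\ge ca^2$. Take
$$\beta=a\cos\vartheta\,b_1+h\big(A,t,a\cos\vartheta,v(A,t,a)\big)\,b_2.\qquad∎$$

**Uniform constants.** Suppose that $\rho(A,t)\le0$ with $0\le t\le2$. By Lemma 2(1), the matrices $B=A/\operatorname{tr}A$ have their polynomials $P_B$ in a compact set of polynomials with positive coefficients. Thus $\operatorname{spr}B\le R-1$ for a fixed $R$. The matrix
$$S(A)=\Big(\sum_{k\ge0}R^{-2k}(B^k)^TB^k\Big)^{1/2}$$
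depends continuously on $A$ and satisfies $\|SBS^{-1}\|\le R$. So scaling and conjugation bring $(A,t)$ into the compact set
$$\mathcal Z=\{(A,t)\in\mathcal H\times[0,2]:\ \rho(A,t)\le0,\ \operatorname{tr}A=1,\ \|A\|\le R\}.$$

By Lemma 2(3), we can cover $\mathcal Z$ by finitely many relatively compact open sets $V\subset\mathcal H\times\mathbb R$, each of one of three types:

- (a) $\sup_V\rho<0$;
- (b) $\partial_t\rho<0$ on $V$;
- (c) the conclusion of Lemma 3 holds on $V$.

Use common constants $c,C$ for type (c), and let $M>0$ bound $|\partial_t\rho|$ on all these sets. Choose $\delta>0$ so that, for each $(A,t)\in\mathcal Z$, one of them contains $\{\|A'-A\|\le\delta\}\times[t,t+\delta]$.

Fix an amplitude $a>0$, admissible for all sets of type (c), with $8(n+1)Ca\le\delta/2$. Fix $0<\tau\le\min(\delta,ca^2/M)$ such that $2/\tau$ is an integer.

Call a smooth map *$t$-good* if its Jacobians lie in a compact subset of $\{A\in\mathcal H:\rho(A,t)<0\}$. We claim that, for $0\le t\le2-\tau$, every $t$-good map is a uniform limit of $(t+\tau)$-good maps. The initial map is $0$-good. A $2$-good map is Lipschitz and has the required spectrum, by Lemma 2(2) and because the roots of $P_A$ are the negatives of the eigenvalues. So $2/\tau$ applications of the claim prove the theorem.

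**One step.** Let $\Phi$ be $t$-good, with $\rho(J_\Phi,t)\le-2\eta<0$, and let $\epsilon>0$. Put
$$S_x=S(J_\Phi(x)),\qquad\Gamma_xA=\frac{S_xAS_x^{-1}}{\operatorname{tr}J_\Phi(x)},\qquad\|A\|_x=\|\Gamma_xA\|.$$
Since $\mathbb R^n$ has covering dimension $n$, there are points $x_i$ and a locally finite cover by bounded open sets $U_1,U_2,\dots$, of multiplicity at most $n+1$, such that for $x\in U_i$
$$\|J_\Phi(x)-J_\Phi(x_i)\|_{x_i}\le\delta/2,\qquad\tfrac12\|\cdot\|_{x_i}\le\|\cdot\|_x\le2\|\cdot\|_{x_i}.$$
Choose $\chi_i\in C_c^\infty(U_i,[0,1])$ so that the sets $\{\chi_i=1\}$ cover $\mathbb R^n$. Let $V_i$ be a set supplied by the choice of $\delta$ at $(\Gamma_{x_i}J_\Phi(x_i),t)$.

Starting from $\Phi_0=\Phi$, we define $\Phi_i$ inductively. For types (a) and (b), put $\Phi_i=\Phi_{i-1}$. For type (c), apply (2) with the rank-one loop
$$\Gamma_{x_i}^{-1}\Big[\beta\big(\Gamma_{x_i}J_{\Phi_{i-1}}(x),\,t,\,a\chi_i(x),\,\vartheta\big)\,\xi^T\Big].$$
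Its direction $S_{x_i}^T\xi$ is constant, and the loop vanishes outside $\operatorname{supp}\chi_i$. At a sufficiently high frequency,
$$|\Phi_i-\Phi_{i-1}|\le2^{-i}\epsilon,\qquad\|J_{\Phi_i}-J_{\Phi_{i-1}}\|_{x_i}\le2Ca,$$
$$\rho(J_{\Phi_i},t)\le\rho(J_{\Phi_{i-1}},t)-ca^2\chi_i^2+2^{-i}\eta.$$

At a point of $U_k$, the Jacobian changes at most $n+1$ times, each time by at most $8Ca$ in the norm $\|\cdot\|_{x_k}$. It therefore stays within $\delta$ of $J_\Phi(x_k)$ in that norm, and every loop in the induction is defined.

By local finiteness, the limit $\tilde\Phi$ is smooth. It satisfies $|\tilde\Phi-\Phi|\le\epsilon$ and $\rho(J_{\tilde\Phi},t)\le-\eta$. Given $x$, choose $i$ with $\chi_i(x)=1$, and consider $\rho(J_{\tilde\Phi}(x),t+\tau)$.

- In type (a), it is at most $\sup_{V_i}\rho<0$.
- In type (b), it is at most $-\eta$.
- In type (c), it is at most $-\eta-ca^2+M\tau\le-\eta$.

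These bounds are uniform, since there are finitely many sets $V$. Finally, those sets are relatively compact, and the $\Gamma_x^{-1}$ lie in a compact family of scaled conjugations. So the Jacobians of $\tilde\Phi$ lie in a compact subset of $\mathcal H$, and $\tilde\Phi$ is $(t+\tau)$-good. ∎

### A.6 Proof of Theorem 4

We need loops that preserve the determinant. For $\mu>0$, let $U_\mu^m$ be the set of real monic polynomials of degree $m$ whose roots lie in the interior of $D_L$ and have product $\mu$.

**Lemma 4.** *For each $\mu>0$ and all large $m$, $(z^2+\mu)(z-1)^{m-2}\in\operatorname{conv}U_\mu^m$.*

*Proof.* The correspondence
$$\prod_i(z-\lambda_i)\longmapsto Q(w)=\prod_i\frac{(1-w)+\lambda_i(1+w)}2$$
is an affine bijection onto the real polynomials of degree at most $m$ with $Q(-1)=1$. Membership in $U_\mu^m$ means that $Q(1)=\mu$ and that $Q$ has no zero in $\Delta=\{|w|\le1/L\}$. The polynomial in the statement corresponds to
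$$Q_*=\frac{(1-w)^2+\mu(1+w)^2}4,$$
independently of $m$.

Call a real polynomial *$\mu$-admissible* if it has no zero in $\Delta$, is positive at $0$, and satisfies $Q(1)=\mu Q(-1)$. Let $\mathcal C_\mu$ be the cone of finite sums of these polynomials, and $\overline{\mathcal C}_\mu$ its closure in $C(\Delta)$. It suffices to show that $Q_*\in\mathcal C_\mu$, since normalizing the summands at $-1$ then gives a convex combination.

We have $\overline{\mathcal C}_\mu\overline{\mathcal C}_\nu\subset\overline{\mathcal C}_{\mu\nu}$. A real entire function with $g(1)=\mu g(-1)$ is a uniform limit on $\Delta$ of real polynomials with the same property: correct its Taylor polynomials by a small linear term. In particular, $e^{sw}\in\overline{\mathcal C}_{e^{2s}}$ for real $s$.

If $g$ is a real polynomial with $g(1)=g(-1)$ and $|g|<1$ on $\Delta$, the identity
$$\sum_{j=0}^k\binom kj(2j-k)^2\Big(\frac{1+g}2\Big)^j\Big(\frac{1-g}2\Big)^{k-j}=k+k(k-1)g^2$$
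gives $g^2\in\overline{\mathcal C}_1$ on dividing by $k^2$ and letting $k\to\infty$. By scaling and approximation, the same holds for every real entire $g$ with $g(1)=g(-1)$.

Now let $Q$ be a quadratic that is positive on $\mathbb R$. Write $Q=|\ell|^2$ on $\mathbb R$, with $\ell$ complex affine, and choose $\nu\in\mathbb C$ with $e^{2\nu}=\ell(1)/\ell(-1)$. Then $\ell(w)e^{-\nu w}=g_1+ig_2$, where the $g_j$ are real entire functions with $g_j(1)=g_j(-1)$. Hence
$$Q=e^{2w\operatorname{Re}\nu}(g_1^2+g_2^2)\in\overline{\mathcal C}_{Q(1)/Q(-1)}.$$
Any real polynomial positive on $\Delta\cap\mathbb R$ is a product of such quadratics and of admissible factors of degree at most one. It therefore satisfies the same inclusion.

Choose a $\mu$-admissible $Q_0$ so small that $Q_*-Q_0>0$ on $\Delta\cap\mathbb R$. Then some $Q_1\in\mathcal C_\mu$ is at distance less than $\min_\Delta|Q_0|$ from $Q_*-Q_0$. The polynomial $Q_*-Q_1$ is $\mu$-admissible, so $Q_*\in\mathcal C_\mu$. ∎

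**Choice of $m$ and of the rotation.** Use the coefficients of $z,\dots,z^{m-1}$ as coordinates on $U_\mu^m$. The set $\{(\mu,\chi):\chi\in U_\mu^m\}$ is open, and so is its fibrewise convex hull. Thus the conclusion of Lemma 4 holds on an open set of values of $\mu$. This set grows with $m$, by multiplication with $z-1$. By compactness, one $m=m(L,K)$ works on all of $[1/K,K]$.

Let $O_0$ be the quarter turn of the first coordinate plane, and let $\Lambda_\mu$ be as in Section 6.2. The polynomial in Lemma 4 is the characteristic polynomial of $O_0\Lambda_\mu$.

The matrices $O\in SO(m)$ for which $e_1$ is cyclic for $O^T$ are dense. Indeed, cyclicity is the nonvanishing of an analytic function on a connected manifold, and it holds for a signed cyclic shift. Choose such an $O$ close to $O_0$. Then the characteristic polynomial of $O\Lambda_\mu$ lies in $\operatorname{conv}U_\mu^m$ for all $\mu$ in an open interval containing $[1/K,K]$.

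**Choice of loops.** The logarithm maps the interior of $D_L$ onto the convex set
$$\{x+iy:\ |y|<\pi/2,\ \cosh x<\tfrac12(\kappa+\kappa^{-1})\cos y\}.$$
Moving the logarithms of the roots linearly to their mean connects any member of $U_\mu^m$ to $(z-\mu^{1/m})^m$ within $U_\mu^m$. So the fibres are connected and have a smooth section.

We use Gromov's loop lemma in the form of [11, Proposition 3.1]. Let $\Omega\subset\mathbb R\times\mathbb R^r$ be open, and let $b,g$ be smooth with $b(\mu)\in\Omega_\mu$. If each $g(\mu)$ lies in the convex hull of the component of $\Omega_\mu$ containing $b(\mu)$, then there is a smooth family of loops in $\Omega_\mu$ with mean $g(\mu)$. We apply this after identifying our open interval with $\mathbb R$.

By cyclicity and the determinant computation in Lemma 3, $b\mapsto\det(zI-O-be_1^T)$ is an affine bijection from $\mathbb R^m$ onto the monic polynomials of degree $m$. Also $O\Lambda_\mu=O+(\mu-1)Oe_1e_1^T$. Pulling the loops back gives a smooth, periodic, mean-zero $\beta(\mu,\vartheta)$ such that
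$$O\Lambda_\mu+\beta(\mu,\vartheta)e_1^T\quad\text{has determinant }\mu\text{ and spectrum in the interior of }D_L.\tag{6}$$

**Construction of the block.** Group the coordinates as $(x_i,y_i)\in\mathbb R\times\mathbb R^{m-1}$, $i=1,\dots,d$, where the $y_i$ are the padding. Define the $i$th group of outputs of $F_k$ by
$$O\begin{pmatrix}f_i(x)\\y_i\end{pmatrix}+\frac1k\int_0^{kx_i}\beta\big(\partial_if_i(x),\vartheta\big)\,d\vartheta.$$
Let $F$ be the same map without the integral. Since $O$ is orthogonal, $p_F=p$.

The Jacobian of $F_k$ is block triangular and bounded independently of $k$. Its diagonal blocks are the matrices (6), with $\mu=\partial_if_i(x)$, up to a uniform error $O(1/k)$. These matrices lie in a compact family. Hence $F_k\in\mathcal S_L$ for large $k$, by (3), and
$$\log\det J_{F_k}=\log\det J_F+O(1/k),\qquad F_k=F+O(1/k).$$
Since $F$ is Lipschitz, $\big||F_k(z)|^2-|F(z)|^2\big|\le C(1+|z|)/k$. This proves the bound on the log densities.

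By Hadamard's theorem $f^{-1}$ is Lipschitz, so $p$ has a finite first moment. Integrating the bound against $p$ gives the KL convergence. ∎

## B Limitations

Theorem 2 concerns one block and Lipschitz $C^1$ targets. As stated in Appendix A.2, the convergence proved there is locally uniform in general, and uniform on $\mathbb R^n$ when the inequalities are uniformly strict. The identification of $\mathcal S_L$ with the variance threshold assumes geometric truncation, whereas the experiments of [1] use a Poisson law.

Finite variance need not be small variance. The constructed maps oscillate rapidly, and we give no bound on their network size or on $m(L,K)$. Members of $\mathcal S_L$ are invertible, but the fixed-point solvers of [1] are not guaranteed to converge for them. We do not provide a parametrization that enforces the spectral constraint during training.
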